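# Convergence to Near-Optimality for Tree Tensor Networks: Without Traps and Without Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a tree tensor network (a Tucker, tensor train or hierarchical Tucker decomposition) to a tensor or a quantum state is a non-convex problem that is routinely attacked by local search. Local search was known to succeed in polynomial time for third-order tensors with an exact Tucker decomposition, and the noisy case was left open. The usual loss acquires arbitrarily bad local minima under arbitrarily small noise. We show that they disappear when the cores are constrained to be isometries and the errors of all subtrees are added to the loss. For every tree and every target, each second-order stationary point is then within an explicit factor of the best network. The factor drops to $1+\alpha$ when the ranks are enlarged polynomially. Consequently, a gradient method that updates all cores concurrently is near-optimal from almost every start, and matrix product states can be learned variationally with polynomial resources. The proof uses the symmetry of the network to determine the Lagrange multipliers of the isometry constraints.

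## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $T$ be a unit vector in $\mathcal H=\bigotimes_v\mathbb F^{d_v}$, where $v$ runs over the $N$ nodes of a tree with root $o$ and $d_v\ge1$. Fix ranks $r_v\geq 1$ with $r_o=1$. Put $m_v=d_v\prod_c r_c$, the product being over the children $c$ of $v$, and assume $r_v\le m_v$. A *tree tensor network* is a list of cores $A_v\in\mathbb F^{m_v\times r_v}$, which are contracted from the leaves up:
$$B_v=I_{d_v}\otimes\bigotimes_c U_c,\qquad U_v=B_vA_v. \tag{1}$$
The columns of $U_v$ lie in $\mathcal H_v$, the product of the factors of $\mathcal H$ in the subtree of $v$. The aim is to make $U_o\in\mathcal H$ approximate $T$.

A star gives the Tucker format [9], a binary tree the hierarchical Tucker format [11], and a path the tensor train [18], known in physics as a matrix product state (MPS).

QR factorizations from the leaves up turn any network into a scalar multiple of one whose cores are isometries. Nothing is lost, then, in working on the compact manifold $\mathcal M=\{A: A_v^*A_v=I\text{ for all }v\}$, as in [12], and solving
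$$\min_{A\in\mathcal M}\ \operatorname{err}(A):=1-U_o^*\rho\,U_o. \tag{TN}$$
For $\rho=TT^*$ the objective is the squared distance from $T$ to the line through $U_o$. We allow any $\rho\succeq0$ of trace one, so that (TN) also asks for the network closest in fidelity to a mixed quantum state.

Problem (TN) is NP-hard already for rank-one approximation of third-order tensors [13]. For $\rho=TT^*$, singular value decompositions solve it within a factor $N$ [9, 11, 18], and a factor $1+\alpha$ is attainable with larger ranks [17]. Related procedures learn an MPS from copies of a state [3, 7]. These direct methods construct the cores by linear algebra and do not optimize a loss.

Much less is known about local search. The guarantees for alternating least squares and Riemannian gradient descent in [20, 21] need a good initial point. The closest global result is that of Frandsen and Ge [10]. For third-order tensors with an *exact* Tucker decomposition, they prove that a regularized least-squares loss has no spurious local minima. That loss has high-order saddles, from which their polynomial-time algorithm escapes along specially sampled directions. They leave the case of noisy tensors open.

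The same question arises for variational quantum algorithms, where the cores are gates and the optimizer sees only estimates of a cost. When an MPS is learned in this way, the fidelity is exponentially flat on most of the parameter space, and local costs avoid this barren plateau [5]; see also [4, 6]. Large gradients do not exclude bad local minima, however. These are abundant in shallow circuits [2] and have been observed in MPS training [25]. Zhang et al. [26] argue for their absence in MPS energy minimization. We know of no worst-case guarantee for learning an MPS by training all of its gates together.

Our goal is a loss for which local search provably finds a good network, for every tree, every target and every starting point.

### 1.1 Summary of results and significance

Let $\rho_v$ be the partial trace of $\rho$ onto $\mathcal H_v$. The subtree of $v$ retains the fraction $f_v(A)=\operatorname{tr}(U_v^*\rho_vU_v)$ of the target. Given weights $w_v>0$ with sum one, we study the *nested loss*
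$$\min_{A\in\mathcal M}\ L(A):=\sum_v w_v\bigl(1-f_v(A)\bigr). \tag{N-TN}$$
Its root term is $w_o\operatorname{err}(A)$.

One copy of $\rho$ gives an unbiased estimate of $L(A)$ with values in $[0,1]$. Going up the tree, test whether the input register of $v$ lies in the range of $A_v$, and if so compress it by $A_v^*$. Skip $v$ if a test below it has failed. Then $f_v$ is the probability that all tests in the subtree of $v$ pass.

**Stationary points of (N-TN).** We give $\mathcal M$ the Frobenius metric. A point $A\in\mathcal M$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if its Riemannian gradient and Hessian satisfy
$$\|\operatorname{grad}L(A)\|\le\varepsilon,\qquad \operatorname{Hess}L(A)\succeq-\varepsilon I.$$
For $\varepsilon=0$ we say SOSP. Our basic method is Riemannian gradient descent.

> **Algorithm 1: Concurrent Isometric Update**
>
> Set $\eta=1/(400N)$ and draw $A\in\mathcal M$ at random. Repeat, for all nodes $v$ at once:
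>
> 1. $G_v\leftarrow-\tfrac12\nabla_{A_v}L(A)$
> 2. $X_v\leftarrow\eta\,\bigl(2G_v-A_v(A_v^*G_v+G_v^*A_v)\bigr)$
> 3. $A_v\leftarrow(A_v+X_v)(I+X_v^*X_v)^{-1/2}$

Write $u\ge v$ if $u$ is $v$ or an ancestor of $v$, and set
$$W_v=\sum_{u\ge v}w_u,\qquad \kappa_v=\frac{W_v}{w_v},\qquad r=\max_v r_v,\qquad K=\frac{2(Nr)^{3/2}}{\min_v w_v}.$$
Let $\mathcal C$ be the set of non-root nodes with $r_v<m_v$. The *rank of $\chi\in\mathcal H$ at $v$* is the rank of $\chi$ viewed as a matrix with columns in $\mathcal H_v$.

**Main Theorem.** *Let $A$ be an $\varepsilon$-SOSP of (N-TN). For every unit vector $\chi\in\mathcal H$ whose rank at each $v\in\mathcal C$ is $s_v\le r_v$,*
$$\operatorname{err}(A)\le\Bigl(1+\sum_{v\in\mathcal C}\kappa_v\frac{s_v}{r_v}\Bigr)\,(1-\chi^*\rho\chi)+K\varepsilon. \tag{2}$$

No spectral gap, condition number or physical dimension enters the constants. Three cases deserve mention.

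- **Exact targets.** If the value of (TN) is zero, every SOSP is an exact decomposition. This holds however small the non-root weights are.
- **Arbitrary targets.** With equal weights, every SOSP solves (TN) within a factor $\sum_v\kappa_v\le N(N+1)/2$. For the Tucker format of order $k$ the factor is $2k+1$.
- **Larger ranks.** Take equal weights and $r_v=\min(m_v,\lceil N^2s/\alpha\rceil)$ at the non-root nodes, where $0<\alpha\le1$. Then every SOSP is within a factor $1+\alpha$ of the best network with ranks at most $s$.

Let $E^\star$ be the minimum over admissible $\chi$ of the first term on the right of (2).

**Corollary 1.** *Let $\alpha,\zeta\in(0,1)$.*

*(a) Algorithm 1 converges from every initial point. Outside a set of initial points of measure zero, its limit has $\operatorname{err}\le E^\star$.*

*(b) From any initial point, with probability at least $1-\zeta$, perturbed Riemannian gradient descent visits a point with $\operatorname{err}\le E^\star+\alpha$ within $\tilde O((NK/\alpha)^4)$ gradient evaluations.*

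*(c) From any initial point, with probability at least $1-\zeta$, a local search that sees only measured estimates of $L$ finds a point with $\operatorname{err}\le E^\star+\alpha$. Its running time and number of copies of $\rho$ are polynomial in $N$, $\max_vm_v$, $K$, $1/\alpha$ and $\log(1/\zeta)$.*

This extends provable local search from exact third-order Tucker decompositions to all trees and all targets, with polynomial dependence on the number of nodes.

Neither of the customary losses has such a landscape. Section 2.1 shows this for (TN), and Section 8 shows it for the local cost of quantum learning. Our contribution concerns landscapes and local search: we do not improve on the running times of the direct methods.

### 1.2 Proof techniques

Our starting point is the treatment of non-negative matrix factorization by Panageas, Skoulakis, Varvitsiotis and Wang [19]. They use the scaling symmetry of the factors twice. It first pays for a normalization that makes the domain compact. It then controls the Lagrange multiplier of that normalization: stationarity gives a balance identity between the factors, after which an unwanted value of the multiplier exposes negative curvature. A concurrent first-order method does the rest.

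In [19] the multiplier is a scalar, and it is forced to vanish. Here the symmetry is a general linear group on each edge, and the multipliers are matrices. The balance identity passes them from parent to child, and identifies each one with a weighted sum of marginals of the current approximations. This bounds the multiplier from above in terms of the target. Negative curvature bounds it from below in terms of what the node discards. Together, the two bounds show that no node discards much more than a singular value decomposition would.

Several ingredients are borrowed. Attaching losses to intermediate layers is known as deep supervision [15], and each $f_v$ is the objective of a quantum autoencoder [22]. The splitting of the error over nodes in Section 5 follows the analyses of the direct methods [3, 11, 18].

**Notation.** We write $[X]_v$ for the partial trace of $X$ onto $\mathcal H_v$. If $p$ is the parent of $v$, then $\pi_v$ is the partial trace from $\mathbb F^{m_p}$ onto its factor $\mathbb F^{r_v}$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of positive semidefinite matrices are padded with zeros. We use $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$.

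## 2 Tensor networks under isometry constraints

On $\mathcal M$ the matrices $B_v$ and $U_v$ are isometries. Hence
$$P_v=U_vU_v^*\otimes I,\qquad Q_v=B_vB_v^*\otimes I$$
are orthogonal projectors on $\mathcal H$. We have $P_v\preceq Q_v$, and $Q_v$ is the product of the $P_c$ over the children of $v$. Any two of the $P_v$ are nested or act on disjoint factors, so they commute.

We attach three positive semidefinite matrices to a node:
$$S_v=B_v^*\rho_vB_v,\qquad D_v=(I-A_vA_v^*)S_v(I-A_vA_v^*),\qquad \Gamma_v=\sum_{u\ge v}w_u\,U_v^*[P_u\rho P_u]_vU_v .$$
The node receives $S_v$ and discards $D_v$. The first lemma says that $\Gamma_v$ is its Lagrange multiplier. Throughout, $G_v=-\frac12\nabla_{A_v}L$ and $\delta=\frac12\sqrt{Nr}\,\varepsilon$.

**Lemma 1.** *Suppose $\|\operatorname{grad}L(A)\|\le\varepsilon$. Then for every $v$ we have $\|G_v-A_v\Gamma_v\|_{\rm op}\le\delta$ and*
$$A_v\Gamma_vA_v^*+w_vD_v\preceq W_vS_v+2\delta I. \tag{3}$$
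*This remains true if some weights are zero.*

**Lemma 2.** *At an $\varepsilon$-SOSP, $\Gamma_v\succeq(w_v\lambda_1(D_v)-2\delta)I$ for every $v$.*

The lemmas are proved in Sections 3 and 4. They yield the following comparison, on which the Main Theorem rests.

**Theorem 1.** *At an $\varepsilon$-SOSP of (N-TN), for all $v$ and all $i\ge1$,*
$$\lambda_i(D_v)\le\kappa_v\,\lambda_{r_v+i}(\rho_v)+4\delta/w_v .$$

Lemma 1 also has a consequence for the unmodified loss. It is the analogue, for all trees, of the landscape result of [10], with the constraint in place of their regularizer.

**Theorem 2.** *If the value of (TN) is zero, then every local minimum of (TN) is global.*

To pass from landscapes to algorithms we use three known results.

**Theorem 3.** *Let $L$ be a real-analytic function on a compact real-analytic submanifold of a Euclidean space.*

*(i) [1, 23] Suppose $L(A^t)-L(A^{t+1})\ge c\|\operatorname{grad}L(A^t)\|^2$ and $\|A^{t+1}-A^t\|\le c'\|\operatorname{grad}L(A^t)\|$ for all $t$, with $c,c'>0$. Then $A^t$ converges to a critical point.*

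*(ii) [24, Theorem III.7], as used in [16]. Suppose the differential of a smooth self-map at a fixed point is invertible and has an eigenvalue of modulus greater than one. Then, for some neighborhood of the fixed point, the points whose forward orbits stay in that neighborhood form a null set.*

*(iii) [8, Theorem 3.4] Suppose the pullbacks of $L$ by a retraction have $\ell_1$-Lipschitz gradients and $\ell_2$-Lipschitz Hessians on tangent balls of radius $\beta$. Let $\Delta\ge L(A^0)-\min L$, and let $\varepsilon'>0$ satisfy $\varepsilon'\le\min(\beta^2\ell_2,\ell_1^2/\ell_2)$ and $\varepsilon'^{3/2}\le3\sqrt{\ell_2}\Delta$. With probability at least $1-\zeta$, perturbed Riemannian gradient descent visits a point with gradient norm at most $\varepsilon'$ and pullback Hessian $\succeq-\sqrt{\ell_2\varepsilon'}I$. It uses $\tilde O(\ell_1\Delta/\varepsilon'^2)$ gradient evaluations, where $\tilde O$ hides polylogarithmic factors in the dimension, $1/\zeta$ and the other parameters.*

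### 2.1 An illustrative example

Take a real star with three leaves of dimension two, $d_o=1$, and all ranks equal to one. Let
$$T=\sqrt{1-q}\;e_1^{\otimes3}+\sqrt q\;e_2^{\otimes3},\qquad 0\le q<\tfrac12,$$
and write the leaf cores as $(\sin t_i,\cos t_i)$. Near $t=0$,
$$f_o=q-q\|t\|^2+O(\|t\|^3),\qquad f_i=q+(1-2q)\sin^2t_i .$$

For $q=0$ the point $t=0$ has error one, and the first five derivatives of $\operatorname{err}$ vanish there. For every $q>0$ it is a strict local minimum of (TN) with error $1-q$, although $e_1^{\otimes3}$ has error $q$. Thus Theorem 2 does not survive noise, and no bound like (2) holds for (TN).

Now give each leaf the weight $w$, so that $\kappa=(w+w_o)/w$ at the leaves. Then
$$L=1-q-w\,(1-q-\kappa q)\|t\|^2+O(\|t\|^3).$$
So $t=0$ is a SOSP exactly when $1-q\le\kappa q$. At this point $\lambda_1(D_i)=1-q$ and $\lambda_2(\rho_i)=q$. The constant $\kappa_v$ in Theorem 1 is therefore best possible.

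### 2.2 Calculating derivatives

Formula (1) defines $L$ for arbitrary cores. We differentiate at a point of $\mathcal M$. The core $A_v$ affects $f_u$ only for $u\ge v$. For such $u$ we can write $U_u\otimes I=(U_v\otimes I)J$, with an isometry $J$ that does not depend on $A_v$. Therefore
$$f_u=\operatorname{tr}\bigl(\rho\,(B_vA_v\otimes I)JJ^*(B_vA_v\otimes I)^*\bigr) \tag{4}$$
is a positive semidefinite quadratic form in $A_v$. Since $(U_v\otimes I)JJ^*=P_u(U_v\otimes I)$, differentiating gives
$$G_v=\sum_{u\ge v}w_u\,B_v^*[\rho P_u]_vU_v. \tag{5}$$

Put $\Lambda_v=A_v^*G_v$ and $H_v=G_v-A_v\Lambda_v$. The normal space of $\mathcal M$ consists of the tuples $(A_vZ_v)$ with each $Z_v$ Hermitian. Hence
$$\operatorname{grad}_vL=-2H_v-A_v(\Lambda_v-\Lambda_v^*),\qquad \sum_v\|H_v\|^2\le\tfrac14\|\operatorname{grad}L\|^2. \tag{6}$$

The symmetry enters through the next identity.

**Lemma 3.** *If $p$ is the parent of $v$, then $\Lambda_v=w_vU_v^*\rho_vU_v+\pi_v(G_pA_p^*)$.*

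*Proof.* For an invertible $r_v\times r_v$ matrix $g$, replace $A_v$ by $A_vg$ and $A_p$ by $(g^{-1}\otimes I)A_p$. Then $U_v$ becomes $U_vg$, and every other $U_u$ is unchanged. Only the term $f_v$ of the loss moves. Differentiating along $g=I+tX$ gives
$$\langle G_v,A_vX\rangle-\langle G_p,(X\otimes I)A_p\rangle=w_v\langle U_v^*\rho_vU_v,X\rangle .$$
The left side equals $\langle\Lambda_v-\pi_v(G_pA_p^*),X\rangle$, and $X$ is arbitrary. ∎

For a tangent vector $X$, let $R_A(X)$ have cores $(A_v+X_v)(I+X_v^*X_v)^{-1/2}$. This is the point of $\mathcal M$ nearest to $A+X$. The curve $R_A(tX)$ has normal acceleration at $t=0$. So the gradient and Hessian of the pullback $\hat L=L\circ R_A$ at $0$ are the Riemannian ones.

**Lemma 4.** *Let $\beta=1/(8\sqrt N)$. On the tangent ball of radius $\beta$, the first three derivatives of $\hat L$ have norms at most $22\sqrt N$, $\ell_1:=350N$ and $\ell_2:=8400N^{3/2}$.*

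*Proof.* Take tangent vectors with $\|X\|\le\beta$ and $\|Y\|=1$. By the binomial series, the cores of $R_A(X+tY)$ and their adjoints extend holomorphically from real $t$ to $|t|\le\beta$. Put $\theta_v=\|X_v\|+\beta\|Y_v\|$, so that $\sum_v\theta_v\le2\beta\sqrt N=1/4$. Both extensions at $v$ have operator norm at most $(1+\theta_v)(1-\theta_v^2)^{-1/2}\le e^{2\theta_v}$. The extension of each $f_u$ is thus bounded by $\prod_ve^{4\theta_v}\le e$.

By Cauchy's estimate, the $k$-th derivative of $\hat L$ at $X$ along $Y$ is at most $e\,k!\,\beta^{-k}$ in absolute value. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal, and the claim follows. ∎

## 3 Proof of Lemma 1

Let $p$ be the parent of $v$. For $u\ge p$ we have $P_u\preceq P_p$, so
$$[P_u\rho P_u]_p=U_pZU_p^*,\qquad\text{where } Z=U_p^*[P_u\rho P_u]_pU_p .$$
The matrices $U_c$ of the other children of $p$ are isometries, so a further partial trace gives $[P_u\rho P_u]_v=U_v\pi_v(A_pZA_p^*)U_v^*$. Summing over $u\geq p$ with weights $w_u$ and adding the term $u=v$, we get
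$$\Gamma_v=w_vU_v^*\rho_vU_v+\pi_v(A_p\Gamma_pA_p^*). \tag{7}$$

Subtract (7) from the identity of Lemma 3. With $E_v=G_v-A_v\Gamma_v$, this gives $\Lambda_v-\Gamma_v=\pi_v(E_pA_p^*)$, and hence
$$E_v=H_v+A_v\,\pi_v(E_pA_p^*).$$
At the root, (5) gives $G_o=w_oS_oA_o$, so $\Lambda_o=w_of_o=\Gamma_o$ and $E_o=H_o$. Partial traces do not increase the trace norm, and each $H_u$ has rank at most $r$. Induction from the root and (6) give
$$\|E_v\|_{\rm op}\le\|E_v\|_1\le\sum_{u\ge v}\|H_u\|_1\le\sqrt{Nr}\Bigl(\sum_u\|H_u\|^2\Bigr)^{1/2}\le\delta .$$
This is the first claim.

For the second, let $u\ge v$. Since $P_u=P_uP_v$, we have $[\rho P_u]_v=[\rho P_u]_vU_vU_v^*$. Using $U_v^*B_v=A_v^*$ and (5), we expand
$$\begin{aligned}
\sum_{u\ge v}w_u\,B_v^*\bigl[(I-P_u)\rho(I-P_u)\bigr]_vB_v
&=W_vS_v-G_vA_v^*-A_vG_v^*+A_v\Gamma_vA_v^*\\
&=W_vS_v-A_v\Gamma_vA_v^*-E_vA_v^*-A_vE_v^* .
\end{aligned}$$
Every term on the left is positive semidefinite. The term $u=v$ equals $w_vD_v$, because $(I-U_vU_v^*)B_v=B_v(I-A_vA_v^*)$. Dropping the other terms and using $\|E_v\|_{\rm op}\le\delta$ proves (3). ∎

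## 4 Proof of Lemma 2

If $D_v=0$ there is nothing to prove. Otherwise let $b$ be a unit top eigenvector of $D_v$, so that $A_v^*b=0$ and $b^*S_vb=\lambda_1(D_v)$. For a unit vector $a\in\mathbb F^{r_v}$, keep the other cores fixed and rotate $A_va$ towards $b$:
$$A_v(t)=A_v(I-aa^*)+(\cos t\,A_va+\sin t\,b)\,a^* .$$
This curve lies in $\mathcal M$. At $t=0$ it has unit velocity $ba^*$ and normal acceleration $-A_vaa^*$. The second derivative of $L$ along it is therefore at least $-\varepsilon$.

By (4), $-L$ as a function of $A_v$ is a constant plus a quadratic form $\Phi$, and $\Phi(X)\ge w_v\operatorname{tr}(X^*S_vX)$. Using Lemma 1,
$$\varepsilon\ \ge\ 2\Phi(ba^*)-2\langle G_v,A_vaa^*\rangle\ \ge\ 2w_v\lambda_1(D_v)-2a^*\Gamma_va-2\delta .$$
Since $\varepsilon\le2\delta$ and $a$ is arbitrary, the lemma follows. ∎

## 5 Proof of Theorem 1 and of the Main Theorem

**Proof of Theorem 1.** We may assume $\lambda_i(D_v)>0$. Consider the span of the range of $A_v$ and the top $i$ eigenvectors of $D_v$. The two parts are orthogonal, so the span has dimension $r_v+i$. By Lemma 2, the left side of (3) is at least $w_v\lambda_i(D_v)-2\delta$ on its unit vectors. The Courant–Fischer theorem gives
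$$W_v\lambda_{r_v+i}(S_v)\ge w_v\lambda_i(D_v)-4\delta .$$
Finally, $\lambda_j(S_v)\le\lambda_j(\rho_v)$ for all $j$, because $S_v$ is a compression of $\rho_v$. ∎

**Proof of the Main Theorem.** List the nodes so that each one comes after its descendants. Let $\Pi_v$ be the product of $I-P_v$ and of all $P_u$ with $u$ earlier than $v$. These projectors are mutually orthogonal, and telescoping gives
$$I=P_o+\sum_v\Pi_v=Q_o+\sum_{v\ne o}\Pi_v. \tag{8}$$
An earlier node is either a descendant of $v$ or has a subtree disjoint from that of $v$. Therefore
$$\Pi_v=B_v(I-A_vA_v^*)B_v^*\otimes\Theta_v, \tag{9}$$
where $\Theta_v$ is a projector on the factors outside $\mathcal H_v$. In particular $\Pi_v=0$ when $r_v=m_v$.

Put $\tau=1-\chi^*\rho\chi$ and fix $v\in\mathcal C$. Let $\Xi$ project onto the column space of $\chi$ in $\mathcal H_v$. It has rank $s_v$, and $\chi\chi^*\preceq\Xi\otimes I$. So $1-\tau\le\operatorname{tr}(\Xi\rho_v)$, which implies
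$$\sum_{j>s_v}\lambda_j(\rho_v)\le\tau .$$
The eigenvalues with indices $r_v+1,\dots,r_v+s_v$ are the $s_v$ smallest of the $r_v$ eigenvalues with indices $s_v+1,\dots,s_v+r_v$. Their sum is thus at most $\tau s_v/r_v$. By Theorem 1,
$$\gamma_v:=\sum_{i\le s_v}\lambda_i(D_v)\le\kappa_v\frac{s_v}{r_v}\,\tau+\frac{4r\delta}{w_v}. \tag{10}$$

By (9), the column space of $\Pi_v\chi$ in $\mathcal H_v$ has dimension at most $s_v$ and lies in the range of $B_v(I-A_vA_v^*)$. The compression of $\rho_v$ to that range has the same nonzero eigenvalues as $D_v$. If $\Xi'$ projects onto this column space, then
$$\|\rho^{1/2}\Pi_v\chi\|^2\le\|\Pi_v\chi\|^2\operatorname{tr}(\Xi'\rho_v)\le\gamma_v\|\Pi_v\chi\|^2. \tag{11}$$

At the root we have $\|\rho^{1/2}Q_o\chi\|^2\le\lambda_1(S_o)\|Q_o\chi\|^2$. Split $S_o$ along the unit vector $A_o$ and its orthogonal complement. The diagonal blocks are $f_o$ and $D_o$, and the off-diagonal block has norm $\|H_o\|/w_o\le\delta/w_o$. Since $\Gamma_o=w_of_o$, Lemma 2 gives $\lambda_1(D_o)\le f_o+2\delta/w_o$. Hence
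$$\lambda_1(S_o)\le f_o+3\delta/w_o. \tag{12}$$

Now decompose $\chi$ by (8). The triangle inequality, (11) and Cauchy–Schwarz give
$$1-\tau=\|\rho^{1/2}\chi\|^2\le\Bigl(\sqrt{\lambda_1(S_o)}\,\|Q_o\chi\|+\sum_{v\in\mathcal C}\sqrt{\gamma_v}\,\|\Pi_v\chi\|\Bigr)^2\le\lambda_1(S_o)+\sum_{v\in\mathcal C}\gamma_v .$$
Insert (10) and (12). The terms containing $\delta$ add up to at most $4Nr\delta/\min_vw_v=K\varepsilon$. As $\operatorname{err}(A)=1-f_o$, we obtain (2). ∎

## 6 Proof of Corollary 1

**Part (a).** Algorithm 1 iterates the analytic map $g(A)=R_A(-\eta\operatorname{grad}L(A))$. By Lemma 4, the tangent step has length at most $\beta$ and $\eta\ell_1<1$. Thus
$$L(g(A))\le L(A)-\tfrac\eta2\|\operatorname{grad}L(A)\|^2,\qquad \|g(A)-A\|\le2\eta\|\operatorname{grad}L(A)\| .$$
By Theorem 3(i), every orbit converges to a critical point.

At a critical point, $Dg=I-\eta\operatorname{Hess}L$ is invertible. Every connected component of $\mathcal M$ contains a critical point. By analyticity, $Dg$ is then singular only on a null set, so preimages of null sets under $g$ are null.

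At a critical point that is not a SOSP, $Dg$ has an eigenvalue greater than one. Cover the set of such points by countably many neighborhoods from Theorem 3(ii). An orbit converging to one of these points eventually stays in one of the neighborhoods. Its initial point therefore lies in a countable union of iterated preimages of null sets. All other orbits converge to a SOSP, where the Main Theorem applies with $\varepsilon=0$.

**Part (b).** Put $\varepsilon=\alpha/K$. By the Main Theorem it suffices to reach an $\varepsilon$-SOSP. Apply Theorem 3(iii) with the constants of Lemma 4, $\Delta=1$ and $\varepsilon'=\varepsilon^2/\ell_2$. The number of gradient evaluations is $\tilde O(\ell_1\ell_2^2/\varepsilon^4)=\tilde O(N^4/\varepsilon^4)$.

**Part (c).** Keep $\varepsilon=\alpha/K$ and let $M=1+\dim\mathcal M$. Suppose that values of $L$ are known within $\nu$. Finite differences of $\hat L$ with step $h$, in an orthonormal tangent basis, give the entries of the gradient and Hessian within $O(\ell_2h+\nu/h^2)$. Choose
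$$h=\frac{c\,\varepsilon}{M\ell_2},\qquad \nu=\frac{c\,\varepsilon h^2}{M},$$
with $c$ a small absolute constant. Then both estimates are accurate to $\varepsilon/4$ in norm, and $\nu\le\varepsilon^3/(48\ell_2^2)$. Each round proceeds as follows, with all moves made through $R_A$.

1. If the estimated gradient has norm at least $3\varepsilon/4$, move a distance $\varepsilon/(2\ell_1)$ against it. The true slope is at most $-\varepsilon/2$, so $L$ drops by at least $\varepsilon^2/(8\ell_1)$.
2. Otherwise, if the estimated Hessian has an eigenvalue at most $-3\varepsilon/4$, try the two steps of length $\varepsilon/\ell_2$ along its eigenvector. The true curvature is at most $-\varepsilon/2$. By Taylor's theorem, the two steps lower $L$ by at least $\varepsilon^3/(12\ell_2^2)$ on average. Take the one with the smaller estimated value, which lowers $L$ by at least $\varepsilon^3/(24\ell_2^2)$.
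3. Otherwise stop. The current point is an $\varepsilon$-SOSP.

Since $0\le L\le1$, there are at most $1+24\ell_2^2/\varepsilon^3$ rounds, each using $O(M^2)$ values. By Hoeffding's inequality and a union bound, $O(\nu^{-2}\log(M\ell_2/(\varepsilon\zeta)))$ fresh copies of $\rho$ per value suffice. ∎

## 7 Proof of Theorem 2

We move along directions that leave the output unchanged, a device familiar from deep linear networks [14]. Take $w_o=1$ and all other weights zero, so that $L=\operatorname{err}$ and $W_v=1$. Since the value of (TN) is zero, $\operatorname{rank}\rho_v\le r_v$ for all $v$.

Let $A$ be a local minimum and let $\mathcal V_v$ be the range of $\Gamma_v$. Let $\mathcal Z$ be the set of $A'\in\mathcal M$ such that each $A'_v$ agrees with $A_v$ on $\mathcal V_v$, and $A'_v=A_v$ whenever $r_v=m_v$. It is a product of non-square Stiefel manifolds and points, hence a connected analytic manifold.

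We claim that $f_o$ is constant on $\mathcal Z$. If $f_o(A)=0$, local minimality makes $f_o$ vanish near $A$, and analyticity makes it vanish on $\mathcal Z$. If $f_o(A)>0$, then $\mathcal V_o=\mathbb F$. A positive semidefinite matrix is supported on the tensor product of the ranges of its partial traces, so (7) gives
$$A_p\mathcal V_p\subseteq\mathbb F^{d_p}\otimes\bigotimes_c\mathcal V_c .$$
By induction from the leaves, $U'_v$ agrees with $U_v$ on $\mathcal V_v$ for every $A'\in\mathcal Z$. In particular $U'_o=U_o$, which proves the claim. By (7) and induction from the root, every $\Gamma_v$ is constant on $\mathcal Z$ as well.

Points of $\mathcal Z$ near $A$ are local minima, hence critical. By analyticity, every point of $\mathcal Z$ is critical. Lemma 1 with $\varepsilon=0$ now gives
$$A_v\mathcal V_v\subseteq\operatorname{range}S'_v\qquad\text{for all }A'\in\mathcal Z\text{ and all }v.$$

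Start from $A'=A$ and visit the nodes from the leaves up. If $r_v=m_v$, then $D'_v=0$ already. Otherwise, the range of $S'_v$ contains $A_v\mathcal V_v$ and has dimension at most $r_v$. So we can redefine $A'_v$ on $\mathcal V_v^\perp$ to make its range contain that of $S'_v$. This keeps $A'$ in $\mathcal Z$, makes $D'_v=0$, and does not affect $D'_u$ at the nodes visited earlier. At the end, (8) and (9) give
$$\operatorname{err}(A)=\operatorname{err}(A')\le\sum_v\operatorname{tr}D'_v=0 .\qquad∎$$

## 8 Examples

Consider $n$ qubits and two-qubit unitaries $V_1,\dots,V_{n-1}$, applied in this order, with $V_j$ acting on qubits $j$ and $j+1$. All qubits are then measured. The target has been learned when the outcome is always $0^n$.

This circuit defines a network on a path, with $A_j^*=(\langle0|\otimes I)V_j$ for $j<n-1$ and root core $A_{n-1}^*=\langle00|V_{n-1}$. The map from gates to cores is a submersion, so (2) with $\varepsilon=0$ holds at every SOSP in the gates. For $j<n-1$, the number $f_j$ is the probability that the first $j$ outcomes are zero.

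The nested loss thus rewards the *initial run* of zeros. The customary local cost [5, 6] rewards the *number* of zeros. The next example shows that the latter has traps even for an exactly representable target.

**Example 1.** Let $n\ge7$ and $T=\sqrt{0.9}\,|0^n\rangle+\sqrt{0.1}\,|1^n\rangle$. Let $C$ be the expected number of ones in the outcome. Its minimum is zero: use the gates $|x,y\rangle\mapsto|x\oplus y,y\rangle$ and a suitable last gate. Now take instead
$$V_1,V_2:\ |x,y\rangle\mapsto|x,x\oplus y\rangle,\qquad V_j:\ |x,y\rangle\mapsto|x\oplus y,x\rangle\quad(j\ge3).$$
These gates send $0^n$ to $0^n$ and $1^n$ to $10\cdots01$, so $C=0.2$. We show that this point is a local minimum of $C$.

For nearby gates write
$$V_1|00\rangle=|0\rangle x_0+|1\rangle y_0,\qquad V_1|11\rangle=|1\rangle x_1+|0\rangle y_1,$$
where $x_0,x_1\in\mathbb C^2$ are close to $|0\rangle$. Put $a=\|y_0\|$, $b=\|y_1\|$ and $\mu=|\det(x_1,y_1)|^2$. Unitarity gives $|x_0^*y_1|\le a$. The linear map $y\mapsto(x_0^*y,\det(x_1,y))$ is close to the identity, so
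$$b^2\le1.1\,(a^2+\mu). \tag{13}$$

Before the last gate, the state has the form $\sqrt{0.9}\,\phi_0|0\rangle+\sqrt{0.1}\,\phi_1|1\rangle$ with unit vectors $\phi_0,\phi_1$. The two branches therefore do not interfere on qubits $1,\dots,n-2$. We bound three contributions to $C$.

*The first qubit* contributes $0.9a^2+0.1(1-b^2)$.

*Qubits $2,\dots,n-2$* contribute at least $0.1\operatorname{tr}(O\sigma)$, counting only the branch $\phi_1$. Here $\sigma=x_1x_1^*+y_1y_1^*$ is the state of qubit 2 after $V_1$, and $O\succeq0$ is a $2\times2$ matrix that depends continuously on $V_2,\dots,V_{n-2}$. At the given gates $O=\operatorname{diag}(0,n-3)$, so $\operatorname{tr}O\ge3.9$ nearby. Also $\sigma\succeq(\det\sigma)I=\mu I$. The contribution is at least $0.39\mu$.

*The last two qubits* contribute at least $1-\lambda_1(\omega)$, where $\omega$ is their state before the last gate. Split $\omega$ according to the last qubit. The diagonal blocks have operator norms at most $0.9$ and $0.1$. The off-diagonal block is $0.3$ times a partial trace of $\phi_0\phi_1^*$, and tracing out qubit 1 already reduces the trace norm of $\phi_0\phi_1^*$ to at most $a+b$. Hence
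$$\lambda_1(\omega)\le0.9+\frac{0.09\,(a+b)^2}{0.8}\le0.9+0.225\,(a^2+b^2).$$

Adding the three bounds and using (13),
$$C\ge0.2+0.675\,a^2+0.39\,\mu-0.325\,b^2\ge0.2 .$$
So the local cost has a spurious local minimum. For the same circuit, target and measurements, every SOSP of the nested loss learns $T$ exactly.
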